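# Nearly Linear Time for Banded and Subquadratic Time for Planar Horizontal LCPs of Jointly $H_+$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence condition in (Mathematics, 11 (2023) 1842) for the modulus-based matrix splitting (MMS) method ties the signs and sizes of two $H_+$-matrices to each other. We drop these ties and bound the cost of solving the horizontal linear complementarity problem (HLCP). We assume only that the two matrices have positive diagonals and that one row scaling makes both column diagonally dominant, with relative margin $\gamma>0$. Put $L=\log_2(8/(\varepsilon\gamma^2))$. We show that relative error $\varepsilon$, in a weighted 1-norm, is reached with $O(nL\log^2 n)$ single-entry changes of a matrix and single-entry queries to its inverse. In exact arithmetic, this gives deterministic algorithms with $O(nk^2L\log^3 n)$ operations for bandwidth $k$ and $O(nL\log^3 n)$ operations for bounded treewidth. With fast matrix multiplication, it gives $O(n^{1.881}L)$ operations for planar sparsity patterns and $O(n^{2.407}L\log^2 n)$ for arbitrary ones. The problem need not be symmetric or monotone.

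**Keywords:** horizontal linear complementarity problem; $H_+$-matrix; the MMS iteration method; nested dissection

**MSC:** 65F50; 90C33; 68Q25

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $z,w\in\mathbb R^n$ with

$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\quad z^Tw=0. \tag{1}$$

The case $B=I$ is the standard LCP [1]. For large sparse data, Mezzadri and Galligani [2] carried Bai's modulus-based matrix splitting (MMS) method [3] over to (1). Write $x^\pm=(|x|\pm x)/2$.

**The MMS method** [2]. Choose a positive diagonal matrix $\Omega$ and splittings $A=M_A-N_A$, $B=M_B-N_B$. Iterate

$$(M_A+M_B\Omega)x^{(k+1)}=(N_A+N_B\Omega)x^{(k)}+(B\Omega-A)|x^{(k)}|+2q, \tag{2}$$

and read off $z=x^+$, $w=\Omega x^-$.

We use the usual terminology [4]. The diagonal part of $A$ is $D_A$, its comparison matrix is $\langle A\rangle=|D_A|-|A-D_A|$, and $e=(1,\dots,1)^T$. A Z-matrix has no positive off-diagonal entry. An $H_+$-matrix has a positive diagonal, and its comparison matrix is a nonsingular M-matrix. A splitting $A=M-N$ is an H-splitting if $\langle M\rangle-|N|$ is a nonsingular M-matrix, and is H-compatible if this matrix equals $\langle A\rangle$. Improving on Zheng and Vong [5], Li and Wu proved the following result, stated here in an equivalent form.

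**Theorem 1** ([6]). *Let $A,B$ be $H_+$-matrices with $|B-D_B|\Omega\le|A-D_A|$, and let every nonzero $b_{ij}$ have the sign of $a_{ij}$. Take an H-splitting of $A$ and an H-compatible splitting of $B$ for which $M_A+M_B\Omega$ is an $H_+$-matrix. Then (2) converges in each of the following cases:*

*(a) $\Omega\ge D_AD_B^{-1}$;*

*(b) $\Omega<D_AD_B^{-1}$ and $(2D_B\Omega+\langle M_A\rangle-|N_A|-|A|)De>0$, where $D$ is a positive diagonal matrix making $\langle M_A+M_B\Omega\rangle D$ strictly diagonally dominant.*

Behind such conditions lies a broader question: for which pairs can (1) be solved efficiently, and how does the cost compare with that of a linear system of the same sparsity? We study the following class.

**Definition 1.** Matrices $A,B$ with positive diagonals are *jointly $H_+$ with margin $\gamma\in(0,1]$* if some vector $v>0$ satisfies

$$v^T\langle A\rangle\ge\gamma\,v^TD_A,\qquad v^T\langle B\rangle\ge\gamma\,v^TD_B. \tag{3}$$

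Put $\|x\|=\sum_i v_i|x_i|$. An *$\varepsilon$-solution* is a pair $z,w\ge0$ with $z^Tw=0$ such that

$$\|x-x^*\|\le\varepsilon\|x^*\|,\qquad \|Az-Bw-q\|\le\varepsilon\|q\|.$$

Here $x=D_Az-D_Bw$, and $x^*$ is the same expression at the unique solution of (1). Throughout, $n\ge2$, $0<\varepsilon\le1$ and $L=\log_2(8/(\varepsilon\gamma^2))$. We count exact arithmetic operations and comparisons.

The known bounds for this class are as follows.

- The Jacobi form of (2), with $\Omega=D_AD_B^{-1}$, contracts by the factor $1-\gamma$ (see Lemma 1). Its iteration bound is therefore proportional to $1/\gamma$.
- The recent algorithm of Chen and Daskalakis for $\ell_1$-contractions [7] is polynomial in $n$ and $L$, but solves polynomially many linear programs.
- Interior-point bounds grow polynomially with the handicap of the problem [8,9], which is unbounded on this class (Example 1). The nearly linear algorithm of [10] for small treewidth concerns linear programming.
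- Monotone pivoting applies to the standard LCP of an $H_+$-matrix [11] and to order-preserving flow problems [12,13]. It examines every component at every pivot, and Lemma 3.5 of [13] gives $O(n^3)$ operations for $n$ breakpoints.
- Radons [14] solves the tridiagonal absolute value equation $x-S|x|=c$, $\|S\|_\infty<1$, at about the cost of sorting.

The purpose of this paper is to bring the whole class (3) within logarithmic factors of the cost of one band elimination, and below quadratic cost on planar graphs. To our knowledge, neither bound was known.

Several ingredients are borrowed. The doubling in Section 2 is the classical embedding of a decomposable system in a monotone one [15], and the resulting path is of the kind used in [11–13]. Lazy threshold counters occur in distributed monitoring [16], and [10] also updates components lazily along an elimination tree. Section 3 combines nested dissection [17] with delayed low-rank updates [18]. The main new point is that the monotone path can be followed while each component is examined only $O(L\log n)$ times.

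## 2. A Reduction to Single Entries of an Inverse

We begin with a pair that lies outside Theorem 1 and is far from monotone.

**Example 1.** Let $0<\sigma<1$, $A=I-\sigma P$ and $B=I-\sigma Q$, where $n=5$ and

$$P=e_3(e_1+e_2)^T+e_2(e_3+e_5)^T,\qquad Q=e_1(e_3+e_4)^T+e_4e_1^T+e_5e_2^T.$$

Condition (3) holds with $v=e$ and $\gamma=1-\sigma$. Since $b_{41}\ne0=a_{41}$ and $a_{31}\ne0=b_{31}$, Theorem 1 does not apply, even with $A$ and $B$ exchanged.

Put $a=\sigma^2/(2-2\sigma^2)$. The equation $Az=Bw$ has the two solutions

$$z=(1,a,\sigma(1+a),-\sigma,\sigma a)^T,\qquad w=(1,-a,0,0,0)^T,$$

$$z=(a,1,0,0,0)^T,\qquad w=(-a,1,-\sigma(1+a),-\sigma a,\sigma)^T.$$

Their products $z_iw_i$ are $(1,-a^2,0,0,0)$ and $(-a^2,1,0,0,0)$. The handicap is the least $\kappa\ge0$ such that $(1+4\kappa)\sum_i(z_iw_i)^+\ge\sum_i(z_iw_i)^-$ whenever $Az=Bw$. Hence $1+4\kappa\ge a^2$ after every positive diagonal rescaling, and $a$ has order $1/\gamma$ as $\gamma\to0$.

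The next statement shows that (3) covers Theorem 1. It also shows that no weaker condition that ignores off-diagonal signs can ensure unique solvability. Part (b) is close to known results on the column W-property [19] and on common linear Lyapunov functions [20].

**Proposition 1.** *(a) Under the hypotheses of Theorem 1, in either case, $A$ and $B$ are jointly $H_+$.*

*(b) If $A$ and $B$ are $H_+$-matrices but are not jointly $H_+$, then the HLCP of $\langle A\rangle,\langle B\rangle$ has two solutions for some $q$.*

**Proof.** (a) It suffices to find a nonsingular M-matrix $W$ with $W\le\langle A\rangle$ and $W\le\langle B\rangle\Omega$, and to take $v>0$ with $v^TW>0$. In the first case, take $W=\langle A\rangle$. In the second, take $W=D_B\Omega-|A-D_A|$. Every splitting satisfies $\langle M_A\rangle-|N_A|\le\langle A\rangle$, so the hypothesis gives $2WDe>0$. Thus the Z-matrix $W$ is a nonsingular M-matrix.

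(b) For diagonal $0\le\Lambda\le I$, put $C(\Lambda)=\langle A\rangle\Lambda+\langle B\rangle(I-\Lambda)$. Gordan's theorem gives $a,b\ge0$, not both zero, with $\langle A\rangle a+\langle B\rangle b\le0$. So $C(\Lambda)(a+b)\le0$ for some $\Lambda$, and the least real eigenvalue of this Z-matrix is nonpositive. At $\Lambda=I$ that eigenvalue is positive. By continuity and the Perron–Frobenius theorem, $C(\Lambda')p=0$ for some $0\le\Lambda'\le I$ and some nonzero $p\ge0$. Then $(\Lambda'p,0)$ and $(0,(I-\Lambda')p)$ are distinct solutions for $q=\langle A\rangle\Lambda'p$. □

From now on we replace $A,B$ by $AD_A^{-1},BD_B^{-1}$, so that both diagonals equal $I$. With $z=x^+$ and $w=x^-$, problem (1) becomes

$$F(x):=Ax^+-Bx^-=q.$$

**Lemma 1.** *Assume (3), and let $C=A\Lambda+B(I-\Lambda)$ with diagonal $0\le\Lambda\le I$. Then $\|I-C\|\le1-\gamma$, and every principal submatrix of $C$ is nonsingular. If $A,B$ are Z-matrices, then $C^{-1}\ge0$. Moreover, $F$ is bijective and*

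$$\gamma\|x-x'\|\le\|F(x)-F(x')\|\le2\|x-x'\|. \tag{4}$$

**Proof.** Condition (3) gives $v^T|I-C|\le(1-\gamma)v^T$. The claims about $C$ follow from the Neumann series. For any $x,x'$ we have $F(x)-F(x')=C(x-x')$ for some $\Lambda$. This proves (4) and shows that $x\mapsto x-F(x)+q$ is a contraction. That map is the Jacobi form of (2) with $\Omega=I$. □

An *update* of a matrix $K$ changes one entry of $K$. A *query* returns one entry of $K^{-1}$.

**Theorem 2.** *Let $A,B$ be jointly $H_+$ with margin $\gamma$. One can form, in time linear in the input, a matrix $K$ of order $6n+2$ with the following property. An $\varepsilon$-solution of (1) is found with $O(nL\log n)$ updates, $O(nL\log^2n)$ queries and $O(nL\log^2n)$ other operations, and $K$ stays nonsingular throughout. The method is deterministic, and it uses $\gamma$ but not $v$.*

**Proof.** *Step 1: removing the signs.* Let $P_A\ge0$ consist of the positive off-diagonal entries of $A$, and put $Z_A=A-P_A$. Define $P_B,Z_B$ in the same way, and set

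$$\hat A=\begin{pmatrix}Z_A&-P_B\\-P_A&Z_B\end{pmatrix},\qquad \hat B=\begin{pmatrix}Z_B&-P_A\\-P_B&Z_A\end{pmatrix},\qquad \hat q=\begin{pmatrix}q\\-q\end{pmatrix}.$$

These are Z-matrices of order $N=2n$ with unit diagonals. Since $Z_A-P_A=\langle A\rangle$ and $Z_B-P_B=\langle B\rangle$, they satisfy (3) with the same $\gamma$ and the vector $(v,v)$. We use that vector for the norm on $\mathbb R^N$. The map

$$\hat F(y)=\hat Ay^+-\hat By^-=\hat By+(\hat A-\hat B)y^+$$

satisfies $\hat F(x,-x)=(F(x),-F(x))$. By Lemma 1, the unique solution of $\hat F(y)=\hat q$ is $y^*=(x^*,-x^*)$.

*Step 2: the matrix $K$.* Number the $N$ indices in any order. Each index carries parameters $\lambda_i\in\{0,1\}$, $c_i\le0$ and $g_i\ge0$, all initially zero. Let $K$ be the coefficient matrix of the following system in $y,p,s\in\mathbb R^N$ and two scalars $\alpha,\tau$:

$$\begin{aligned}
\hat By+(\hat A-\hat B)p+|\hat q|\,\alpha-(|\hat q|+\hat q)\,\tau&=0,\\
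p_i-\lambda_iy_i+\lambda_ic_i\,\alpha&=0,\\
s_i-s_{i-1}-g_iy_i&=0\qquad(s_0=0),\\
\alpha=1,\qquad \tau&=t.
\end{aligned}\tag{5}$$

The rows are labelled by $y,p,s,\alpha,\tau$, in this order. Put $\Lambda=\operatorname{diag}(\lambda_i)$ and $C=\hat B+(\hat A-\hat B)\Lambda$. We record three facts.

(i) A principal submatrix of $K$ is nonsingular whenever its index set contains $y_i$ exactly when it contains $p_i$. Indeed, it is block triangular with respect to the groups $(\alpha,\tau)$, $(y,p)$ and $s$. Two of the diagonal blocks have determinant one, and the determinant of the third is a principal minor of $C$.

(ii) For fixed parameters, each unknown is affine in $t$, and two queries give its coefficients. By Lemma 1,

$$dy/dt=C^{-1}(|\hat q|+\hat q)\ge0.$$

(iii) Changing $g_i$ does not change $y$ or $p$. If $\lambda_i=0$, neither does *switching* $i$, by which we mean setting $c_i$ to the current value of $y_i$, $\lambda_i=1$ and $g_i=0$. This holds because the current $y,p$ satisfy the new equations.

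*Step 3: the method.* Put $\eta=\varepsilon\gamma^2/8$. Start at $t=0$ and read all components of

$$y^0=-\hat B^{-1}|\hat q|\le0.$$

Switch every $i$ with $y_i^0=0$, and set $g_i=1/|y_i^0|$ for the others.

Halve $\{1,\dots,N\}$ recursively to obtain a binary tree of intervals with $\ell=\lceil\log_2N\rceil+1$ levels, and put $\theta=1/(2\ell)$. As $t$ increases, index $i$ accrues *charge* $g_i\,dy_i\ge0$. Let $\chi_J$ be the total charge accrued by the indices of an interval $J$ since $J$ was last opened, or since the start. Repeat the following two actions.

1. Increase $t$ until the root has charge $\theta$ or $t=1$. If $t=1$, read $y$, let $x$ be its first block, return $(x^+,x^-)$ and stop.
2. Open the root.

To *open* $J$, first reset $\chi_J$ to zero. If $|J|>1$, open each half of $J$ whose charge is at least $\theta$. If $J=\{i\}$, read $y_i$. Switch $i$ if $|y_i|\le\eta|y_i^0|$, and otherwise set $g_i=1/|y_i|$.

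For $J=\{a,\dots,b\}$ we represent the charge as $\chi_J=s_b-s_{a-1}-\mu_J$, with a stored number $\mu_J$. When $g_i$ changes to $g_i'$, we add $(g_i'-g_i)y_i$ to $\mu_J$ for each of the at most $\ell$ intervals containing $i$. This leaves all charges unchanged. Thus reading or resetting a charge takes $O(1)$ queries. By (ii), so does finding the new $t$ in action 1.

*Step 4: no sign change is missed.* Let $J'$ be a half of $J$. At the start, and when an opening of $J$ finishes, we have $\chi_J=0$ and $\chi_{J'}<\theta$. Until $J$ is opened again, $J'$ accrues no more charge than $J$, because all charges are nonnegative. Therefore $\chi_{J'}\le\theta+\chi_J$ throughout action 1. The root has charge at most $\theta$, so

$$\chi_{\{i\}}\le\ell\theta=\tfrac12. \tag{6}$$

Let $i$ be unswitched, and let $\bar y_i<0$ be its value when $g_i$ was last set. Since $g_i=1/|\bar y_i|$,

$$y_i=\bar y_i(1-\chi_{\{i\}})\le\bar y_i/2<0. \tag{7}$$

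By induction, unswitched components stay negative and all weights are well defined. Every switch has $\eta y_i^0\le c_i\le0$. A switched index accrues no charge and is never opened again.

*Step 5: the count.* Fix $i$, and let $\chi^{(1)},\dots,\chi^{(j)}$ be its charges at the openings that did not switch it. By (7) and the switching rule,

$$\eta<\prod_{\nu=1}^j(1-\chi^{(\nu)})\le\exp\Big(-\sum_{\nu=1}^j\chi^{(\nu)}\Big).$$

By (6), at most $1/2$ more accrues after these openings. So $i$ accrues at most $\ln(1/\eta)+1/2=O(L)$ in the whole run.

Every opening consumes charge at least $\theta$, and the intervals on one level are disjoint. Hence each level has $O(NL\ell)$ openings, and there are $O(NL\ell^2)$ openings in all. In particular, the method terminates. Each opening uses $O(1)$ queries. Only singletons cause updates. They are opened $O(NL\ell)$ times, each time with at most three updates and $O(\ell)$ other operations. This proves the stated counts.

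*Step 6: the error.* At $t=1$ we have $\hat By+(\hat A-\hat B)p=\hat q$. For unswitched $i$, (7) gives $p_i=0=y_i^+$. For switched $i$, monotonicity gives $p_i=y_i-c_i\ge0$, so $|p_i-y_i^+|\le|c_i|\le\eta|y_i^0|$. Lemma 1 gives $\|\hat A-\hat B\|\le2$ and $\|y^0\|\le2\|q\|/\gamma$. Hence

$$\|x-x^*\|\le\|y-y^*\|\le\frac{\|(\hat A-\hat B)(y^+-p)\|}{\gamma}\le\frac{4\eta}{\gamma^2}\|q\|=\frac\varepsilon2\|q\|.$$

By (4), $\|q\|\le2\|x^*\|$ and $\|F(x)-q\|\le2\|x-x^*\|$. Both requirements for an $\varepsilon$-solution follow. □

## 3. Improved Operation Counts

Let $G$ be the graph on $\{1,\dots,n\}$ in which $i\neq j$ are adjacent if one of $a_{ij},a_{ji},b_{ij},b_{ji}$ is nonzero.

A *dissection tree* is a rooted tree with $O(n)$ nodes, each with at most two children, together with sets $S_u$ that partition the vertices. Adjacent vertices must belong to nodes on a common path from the root. Let $V_u$ be the union of the sets in the subtree of $u$, which we may assume nonempty. Let $\partial_u$ be the set of neighbours of $V_u$ outside $V_u$. The *front size* of $u$ is $f_u=|S_u|+|\partial_u|$.

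**Theorem 3.** *Let $A,B$ be jointly $H_+$ with a given margin $\gamma$. An $\varepsilon$-solution of (1) can be computed deterministically with the following numbers of exact operations:*

*(a) $O(nf^2hL\log^2n)$, given a dissection tree with $h$ levels and front sizes at most $f$. In particular, the count is $O(nk^2L\log^3n)$ for bandwidth $k\ge1$, and $O(nL\log^3n)$ for bounded treewidth.*

*(b) $O(n^{3/2+1/(5-\omega)}L\log^2n)$ if $G$ is planar. Here $2<\omega<3$ is any exponent such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. In particular, the count is $O(n^{1.881}L)$.*

*(c) $O(n^{2.407}L\log^2n)$ for arbitrary $G$.*

Part (b) needs a well-balanced tree. The following construction uses the balancing argument of Bhatt and Leighton [21].

**Lemma 2.** *A planar graph has a dissection tree in which $f_u+1=O(\sqrt{n/2^d})$ for every node $u$ at depth $d$. It can be found in $O(n\log^2n)$ operations.*

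**Proof.** Suppose that a set $V$ with outside neighbours $\partial$ is to be dissected, and put $k=|V|+|\partial|$. If $|V|\le4$, make it a leaf. Otherwise, consider the planar graph on $V\cup\partial$ formed by the edges meeting $V$.

By [22], $O(\sqrt k)$ vertices, found in linear time, split a planar graph of order $k$ into two parts of order at most $2k/3$. Apply this recursively, and list the vertices in postorder of the resulting separator tree. Every edge crossing a given gap in this list has an endpoint in the separators on one fixed path from the root. These contain $O(\sqrt k)$ vertices in total.

Slide a window of length $\lfloor k/2\rfloor$ along the list. The first and last windows are disjoint and together miss at most one vertex. Hence some window contains half of $\partial$ up to an error of one, and so half of $V$ up to an error of two.

Mark the $O(\sqrt k)$ separator vertices associated with its two ends. Mark at most two more vertices of $V$, so that each side has at most $|V|/2$ unmarked vertices of $V$. Let $S_u$ consist of the marked vertices of $V$, and recurse on the unmarked vertices of $V$ on each side. Each child satisfies

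$$|V'|\le|V|/2,\qquad |\partial'|\le|\partial|/2+O(\sqrt k)\le0.6\,|\partial|+O(\sqrt{|V|}).$$

Since $0.6<1/\sqrt2$, induction gives the bound on $f_u$. There are $O(\log n)$ levels, and each costs $O(n\log n)$. □

**Proof of Theorem 3.** By Theorem 2, it suffices to implement updates and queries.

*A tree for $K$.* List the vertices of $G$ in postorder, so that each $V_u$ is an interval. In (5), give consecutive numbers to the two copies of each vertex. Place $y_i,p_i$ in the node of their vertex. For $i<N$, place $s_i$ in the lowest common ancestor of the nodes of $y_i$ and $y_{i+1}$. Place $s_N,\alpha,\tau$ in the root.

This is a dissection tree for the pattern of $K$, including all entries that may be updated. A node receives at most $2|S_u|+1$ of the variables $s_1,\dots,s_{N-1}$. The outside neighbours of a subtree are among the $4|\partial_u|$ variables belonging to $\partial_u$, two variables $s_i$, and $\alpha,\tau$. So the new front size is at most $6(f_u+1)$. Below, $S_u,V_u,\partial_u,f_u$ refer to this new tree. By fact (i), every $K[V_u,V_u]$ is nonsingular at all times.

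*Part (a).* Assign each entry $K_{ij}$ to the deeper of the nodes containing $i$ and $j$. Working upwards, let $E_u$ be the matrix on $S_u\cup\partial_u$ obtained by adding the entries assigned to $u$ and the matrices $T_{u'}$ of its children. Here

$$E_u=\begin{pmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{pmatrix},\qquad T_u=E_{22}-E_{21}E_{11}^{-1}E_{12},$$

and the first block is indexed by $S_u$. The matrix $E_{11}$ is a Schur complement in $K[V_u,V_u]$, and so it is nonsingular. We store $E_u$, $E_{11}^{-1}$ and $T_u$, at an initial cost of $O(nf^2)$. They represent a block factorization $K=\mathcal L\,\mathcal U$ with nonzero blocks

$$\mathcal L[S_u,S_u]=I,\quad \mathcal L[\partial_u,S_u]=E_{21}E_{11}^{-1},\quad \mathcal U[S_u,S_u]=E_{11},\quad \mathcal U[S_u,\partial_u]=E_{12}.$$

An update adds a rank-one matrix $\xi\zeta^T$ to one $E_u$. Then $E_{11}^{-1}$ changes by the Sherman–Morrison formula, and $T_u$ changes by

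$$\frac{(\xi_2-E_{21}E_{11}^{-1}\xi_1)\,(\zeta_2^T-\zeta_1^TE_{11}^{-1}E_{12})}{1+\zeta_1^TE_{11}^{-1}\xi_1}. \tag{8}$$

The denominator is nonzero because the new $E_{11}$ is nonsingular. The rank-one change (8) is passed to the parent, and each node on the path costs $O(f_u^2)$.

For a query, use

$$(K^{-1})_{ij}=(\mathcal U^{-T}e_i)^T(\mathcal L^{-1}e_j). \tag{9}$$

Each of the two forward substitutions touches only one path to the root, at cost $O(f_u^2)$ per node. So every update or query costs $O(f^2h)$, which proves the first bound.

For bandwidth $k$, recursively remove the $k$ middle indices of an interval. This gives $f\le3k$ and $h=O(\log n)$. For bounded treewidth, a binary tree decomposition of bounded width and depth $O(\log n)$ can be found in linear time [23,24]. Assigning each vertex to the highest bag containing it gives $f=O(1)$.

*Part (b).* Use the tree of Lemma 2. Choose a depth $d_0$ such that $r=n/2^{d_0}$ is within a factor of two of $n^{2/(5-\omega)}$. Call the nodes of depth less than $d_0$ *upper*, and let $\tilde K$ be the Schur complement of $K$ on their variables.

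We maintain the other nodes as in (a). Their initial cost is $O(nr)$. Since front sizes decrease geometrically with depth, they cost $O(r)$ per update or query.

Call a vector *local* if it is supported on one upper variable, or on $\partial_u$ for one node $u$ of depth $d_0$. By (8), each update changes $\tilde K$ by $\xi\zeta^T$ with $\xi,\zeta$ local. By stopping the substitutions in (9) at depth $d_0$, each query is reduced to a number $\zeta^T\tilde K^{-1}\xi$ with $\xi,\zeta$ local.

At the start, and after every $\lceil\sqrt r\rceil$ updates, factor the current matrix $\tilde K_0=\mathcal L\,\mathcal U$ along the upper nodes. Then compute the inverse factors from the root downwards:

$$\mathcal L^{-1}[\,:\,,S_u]=I[\,:\,,S_u]-\mathcal L^{-1}[\,:\,,\partial_u]\,E_{21}E_{11}^{-1},$$

$$\mathcal U^{-1}[S_u,:\,]=E_{11}^{-1}\big(I[S_u,:\,]-E_{12}\,\mathcal U^{-1}[\partial_u,:\,]\big).$$

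These columns and rows are supported on the variables of $u$ and its ancestors, of which there are $O(\sqrt n)$. Put $\beta_d=\sqrt{n/2^d}$. Inversion has the same exponent as multiplication [25], so a node at depth $d$ costs $O(\sqrt n\,\beta_d^{\omega-1})$, including its factorization. There are at most $n/\beta_d^2$ such nodes. Because $\omega<3$, one rebuild costs

$$O\Big(\sum_{d<d_0}n^{3/2}\beta_d^{\omega-3}\Big)=O\big(n^{3/2}r^{(\omega-3)/2}\big). \tag{10}$$

Between rebuilds, $\tilde K=\tilde K_0+XY^T$, where $X$ and $Y$ have $O(\sqrt r)$ local columns. For local $\xi$ and $\zeta$, the vectors $\mathcal L^{-1}\xi$ and $\mathcal U^{-T}\zeta$ have $O(\sqrt n)$ nonzero entries and cost $O(\sqrt{nr})$ to compute. We store them for the columns of $X$ and $Y$, respectively. We also store the inverse of

$$R=I+Y^T\tilde K_0^{-1}X,$$

which exists because $\det R=\det\tilde K/\det\tilde K_0$.

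An update borders $R$ by one row and one column. A query is answered by the Woodbury identity

$$\zeta^T\tilde K^{-1}\xi=\zeta^T\tilde K_0^{-1}\xi-(\zeta^T\tilde K_0^{-1}X)\,R^{-1}\,(Y^T\tilde K_0^{-1}\xi).$$

Either task takes $O(\sqrt r)$ inner products of length $O(\sqrt n)$, and $O(r)$ operations involving $R^{-1}$. Including (10), the amortized cost of an update or query is

$$O\big(\sqrt{nr}+n^{3/2}r^{(\omega-4)/2}\big)=O\big(n^{1/2+1/(5-\omega)}\big).$$

Theorem 2 now gives (b). By [26] we may take $\omega=2.372$, for which $3/2+1/(5-\omega)<1.8806$.

*Part (c).* Van den Brand, Nanongkai and Saranurak [27] maintain a matrix of order $n$ that stays nonsingular, with $O(n^{1.407})$ operations per update or query after $O(n^{2.38})$ preprocessing. Apply their result to $K$. □

By Proposition 1, Theorem 3 applies to every pair covered by Theorem 1. It needs no splitting, no matrix $\Omega$ and no condition on signs, and the margin enters only through its logarithm. Part (a) exceeds the $O(nk^2)$ cost of band elimination only by the factor $L\log^3n$. If $v_i|x_i^*|>\varepsilon\|x^*\|$ for all $i$, then the output has the signs of $x^*$, and one further linear system gives the exact solution.

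Taking $v=e$ gives a condition that can be read directly from the entries.

**Corollary 1.** *Let $A$ and $B$ have positive diagonals and be strictly diagonally dominant by columns. Then Theorem 3 holds in the ordinary 1-norm, with*

$$\gamma=1-\max_j\max\Big\{\sum_{i\ne j}\frac{|a_{ij}|}{a_{jj}},\ \sum_{i\ne j}\frac{|b_{ij}|}{b_{jj}}\Big\}.$$

## 4. Examples

The following two examples are analytical. No numerical experiments were run.

**Example 2.** The test problem of [6] has $n=m^2$, $S=\operatorname{tridiag}(-1,4,-1)$ of order $m$, and

$$A=\operatorname{blktridiag}(-I,S,-I)+\mu I,\qquad B=I\otimes S+\nu I.$$

For all $\mu,\nu\ge0$, condition (3) holds with

$$v_{(i,j)}=\sin\frac{i\pi}{m+1}\sin\frac{j\pi}{m+1},\qquad \gamma=1-\cos\frac{\pi}{m+1}=\Theta(1/n).$$

At $\mu=0$, the contraction estimate for the Jacobi form of (2) gives $O(n^2\log(1/\varepsilon))$ operations. Theorem 3(b) gives $O(n^{1.881}\log(n/\varepsilon))$. The latter bound still holds if every off-diagonal entry of $A$ and $B$ is multiplied by its own arbitrary number in $[-1,1]$. This may destroy the symmetry and both entrywise hypotheses of Theorem 1.

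**Example 3.** One might hope instead for a method that solves only polylogarithmically many linear systems. We describe an obstacle to this.

Consider a comparator circuit with gates $1,\dots,n$ in order of evaluation. Each gate outputs the AND and the OR of two bits, and each output feeds at most one gate. Let $x_j$ be the sum of the bits entering gate $j$, minus one. Its outputs are then $x_j^+$ and $1-x_j^-$.

Put $P_{ij}=1$ if the AND output of $j$ enters $i$, and $Q_{ij}=1$ if the OR output does, with all other entries zero. The circuit becomes

$$(I-P)x^+-(I-Q)x^-=q,\qquad q\in\{-1,0,1\}^n.$$

Condition (3) holds with $v_j=2n+1-j$ and $\gamma=1/(2n)$. For $\varepsilon=1/(4n)$, rounding an $\varepsilon$-solution gives every gate value. A parallel (NC) algorithm for this case would therefore evaluate comparator circuits in NC, and would place the stable matching problems of [28] in NC as well. The method of Section 2 does not face this obstacle, because it takes many cheap sequential steps.

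## 5. Conclusions

The HLCP of jointly $H_+$-matrices reduces to $O(nL\log^2n)$ single-entry updates and inverse queries. This class contains the pairs treated in [6], and it is the largest class of $H_+$-pairs on which unique solvability does not depend on off-diagonal signs. The reduction gives nearly linear cost for bounded bandwidth or treewidth and, with fast matrix multiplication, subquadratic cost for planar graphs.

These bounds concern $\varepsilon$-solutions in exact arithmetic. We have not analysed bit complexity or floating-point stability. We have also not obtained subquadratic cost for arbitrary sparse graphs, or the $O(n^{3/2})$ cost of nested dissection for planar ones.

## References

1. Cottle, R.W.; Pang, J.-S.; Stone, R.E. *The Linear Complementarity Problem*; Academic: San Diego, CA, USA, 1992.
2. Mezzadri, F.; Galligani, E. Modulus-based matrix splitting methods for horizontal linear complementarity problems. *Numer. Algor.* **2020**, *83*, 201–219.
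3. Bai, Z.-Z. Modulus-based matrix splitting iteration methods for linear complementarity problems. *Numer. Linear Algebra Appl.* **2010**, *17*, 917–933.
4. Berman, A.; Plemmons, R.J. *Nonnegative Matrices in the Mathematical Sciences*; Academic: New York, NY, USA, 1979.
5. Zheng, H.; Vong, S. On convergence of the modulus-based matrix splitting iteration method for horizontal linear complementarity problems of $H_+$-matrices. *Appl. Math. Comput.* **2020**, *369*, 124890.
6. Li, C.; Wu, S. An improved convergence condition of the MMS iteration method for horizontal LCP of $H_+$-matrices. *Mathematics* **2023**, *11*, 1842.
7. Chen, F.; Daskalakis, C. Computing fixed points of $\ell_1$-contractions in polynomial time. *arXiv* **2026**, arXiv:2612.23939.
8. E.-Nagy, M.; Végh, L.A. Handicap reduction for linear complementarity problems. *arXiv* **2026**, arXiv:2605.10701.
9. Ma, H.; Végh, L.A.; Vladu, A. Newton steps are faster for linear complementarity problems. *arXiv* **2026**, arXiv:2611.07815.
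10. Dong, S.; Lee, Y.T.; Ye, G. A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. In *Proceedings of STOC*, 2021.
11. Pang, J.-S.; Chandrasekaran, R. Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. *Math. Program. Study* **1985**, *25*, 13–27.
12. Besting, L.; Hoefer, M.; Huth, L. Computing Tarski fixed points in financial networks. *arXiv* **2026**, arXiv:2602.16387.
13. Fan, C.; Kim, J. A polynomial-time algorithm for ARRIVAL. *arXiv* **2026**, arXiv:2611.33785.
14. Radons, M. Direct solution of piecewise linear systems. *Theor. Comput. Sci.* **2016**, *626*, 97–109.
15. Enciso, G.A.; Smith, H.L.; Sontag, E.D. Nonmonotone systems decomposable into monotone systems with negative feedback. *J. Differ. Equ.* **2006**, *224*, 205–227.
16. Cormode, G.; Muthukrishnan, S.; Yi, K. Algorithms for distributed functional monitoring. *ACM Trans. Algorithms* **2011**, *7*, 21.
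17. Lipton, R.J.; Rose, D.J.; Tarjan, R.E. Generalized nested dissection. *SIAM J. Numer. Anal.* **1979**, *16*, 346–358.
18. Sankowski, P. Dynamic transitive closure via dynamic matrix inverse. In *Proceedings of FOCS*, 2004.
19. Sznajder, R.; Gowda, M.S. Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems. *Linear Algebra Appl.* **1995**, *223*, 695–715.
20. Knorn, F.; Mason, O.; Shorten, R. On linear co-positive Lyapunov functions for sets of linear positive systems. *Automatica* **2009**, *45*, 1943–1947.
21. Bhatt, S.N.; Leighton, F.T. A framework for solving VLSI graph layout problems. *J. Comput. Syst. Sci.* **1984**, *28*, 300–343.
22. Lipton, R.J.; Tarjan, R.E. A separator theorem for planar graphs. *SIAM J. Appl. Math.* **1979**, *36*, 177–189.
23. Bodlaender, H.L. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* **1996**, *25*, 1305–1317.
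24. Bodlaender, H.L.; Hagerup, T. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.* **1998**, *27*, 1725–1746.
25. Bunch, J.R.; Hopcroft, J.E. Triangular factorization and inversion by fast matrix multiplication. *Math. Comp.* **1974**, *28*, 231–236.
26. Vassilevska Williams, V.; Xu, Y.; Xu, Z.; Zhou, R. New bounds for matrix multiplication: From alpha to omega. In *Proceedings of SODA*, 2024.
27. van den Brand, J.; Nanongkai, D.; Saranurak, T. Dynamic matrix inverse: Improved algorithms and matching conditional lower bounds. In *Proceedings of FOCS*, 2019.
28. Mayr, E.W.; Subramanian, A. The complexity of circuit value and network stability. *J. Comput. Syst. Sci.* **1992**, *44*, 302–323.
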